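# The Limit of Tractability for Star Packings with Size-Dependent Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $T\ge2$ and rationals $0\le p_1\le\dots\le p_T$, and let a star with $t$ leaves earn the profit $p_t$. We ask for node-disjoint stars of maximum total profit in an undirected graph. Babenko and Gusakov solve the case $p_t=t+1$ (counting nodes) by network flows and show that the case $p_t=t$ (counting edges) is NP-hard.

We determine how far the tractable case extends. Consider two conditions: no two consecutive profits lie strictly below the concave envelope of $p$, and the first slope of this envelope plus the largest increment of $p$ is at most $p_1$. If either fails, the problem is APX-hard, even in bipartite graphs of bounded degree. If both hold, it is solvable in polynomial time, with an exponent depending on $p$.

For example, if only single edges of profit $3$ and claws of profit $x$ may be packed, the problem is polynomial for $x\le5$ and APX-hard for $x>5$.

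**Keywords and phrases** star packings, generalized matchings, complexity dichotomy, general factors, valuated delta-matroids.

## 1 Introduction

### 1.1 Preliminaries

A *star* is a graph $K_{1,t}$ with $t\ge1$. It has a *center* and $t$ *leaves*; for $t=1$ either node may serve as the center. A star with $t\ge2$ is *big*. A *star packing* in a graph $G$ is a collection of node-disjoint subgraphs that are stars. We write $VG$ and $EG$ for the sets of nodes and edges, and put $n:=|VG|$.

Hell and Kirkpatrick [8] studied packings that cover as many nodes as possible when the numbers of leaves must belong to a given set $I$. For finite $I$, the problem is polynomial if $I=\{1,\dots,T\}$ and NP-hard otherwise. Recent approximation results for the hard cases can be found in [9]. Babenko and Gusakov [2] reduced the case $I=\{1,\dots,T\}$ to network flows. They also showed that it becomes NP-hard for $T\ge2$ if edges are counted instead of nodes.

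In all these problems the contribution of a star depends only on its size.

▶ **Definition 1.** A *profit vector* is a sequence of rationals $0\le p_1\le\dots\le p_T$, where $T\ge2$. The *$p$-packing problem* asks for a packing of stars with at most $T$ leaves that maximizes the total profit, a copy of $K_{1,t}$ earning $p_t$.

Monotonicity is no restriction. Since leaves and stars can be discarded, arbitrary profits may be replaced by $\max(0,p_1,\dots,p_t)$. For the same reason we put $p_t:=p_T$ for $t>T$ and allow stars of all sizes. The vector $p$ is fixed throughout.

The closest algorithmic work concerns objectives defined on node degrees. Convex degree costs are tractable [1, 7]. So are prescribed degree sets that never skip two consecutive values [5, 6, 10]. Star packings carry an additional requirement: every edge must have an end of degree one.

### 1.2 Our Contribution

Let $\hat p$ be the least concave majorant of $p$ on the positive integers. Call $t$ a *dent* if $p_t<\hat p_t$; all dents lie in $\{2,\dots,T-1\}$. Put $d_t:=p_t-p_{t-1}$ for $t\ge2$, and
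$$\sigma:=\max_{t\ge2}\frac{p_t-p_1}{t-1}=\hat p_2-p_1,\qquad \Delta:=\max_{t\ge2}d_t .$$
Note that $0\le d_2\le\sigma\le\Delta$. Consider the conditions

- **(C1)** no two dents are consecutive;
- **(C2)** $\sigma+\Delta\le p_1$.

▶ **Theorem 2.** *Fix a profit vector $p$.*

*(i) If (C1) and (C2) hold, then the $p$-packing problem is solvable in polynomial time.*

*(ii) Otherwise there is $\varepsilon>0$ such that approximating it within $1-\varepsilon$ is NP-hard, even in bipartite graphs of bounded degree.*

The node count $p_t=t+1$ satisfies (C2) with equality, so the problem solved in [2, 8] lies on the boundary. It becomes APX-hard if every edge receives an arbitrarily small positive bonus. The same happens if one $p_t$ with $2\le t<T$ is moved slightly in either direction.

On the other hand, some families that are hard in the setting of [8] become tractable when each star receives a bonus.

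▶ **Corollary 3.** *Fix a set $I$ of positive integers with $\max I=T\ge2$ and a rational $\beta>-2$. Consider packing stars $K_{1,t}$, $t\in I$, so as to maximize the number of covered nodes plus $\beta$ times the number of stars. This problem is polynomial in the following two cases and APX-hard in all others:*

- *$I=\{1,\dots,T\}$ and $\beta\ge0$;*
- *$1\in I$, no two consecutive elements of $\{1,\dots,T\}$ are missing from $I$, and $\beta\ge1$.*

**Proof.** Pass to monotone profits. If $1\notin I$, then $p_1=0<\sigma$. Otherwise $p_1=2+\beta$, $\sigma=1$, and the dents are the missing sizes. Under (C1), $\Delta$ equals $2$ if there is a dent and $1$ if there is none. ◀

The example in the abstract corresponds to $p=(3,3,x)$ with $x\ge3$, for which (C2) reads $x\le5$.

In Section 2 we reduce the problem to one with degree constraints and additional devices called *tails*. Section 3 shows how to replace tails by ordinary weighted edges, whose weights are found recursively. This is the main new step of the algorithm. Section 4 proves the lower bound and can be read independently.

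## 2 Reduction to Degree-Constrained Subgraphs

Conditions (C1) and (C2) are assumed in Sections 2 and 3.

### 2.1 Auxiliary Graphs

Put $\kappa:=p_1-2\sigma$, which is non-negative by (C2). Define
$$q(0):=0,\qquad q(j):=p_j-p_1-(j-1)\sigma\quad(j\ge1).$$
Then $q(1)=0$, and $q$ is non-increasing for $j\ge T$. Define $\hat q$ from $\hat p$ in the same way. Since $\hat q(0)=\hat q(1)=\hat q(2)=0$, the function $\hat q$ is concave on $\mathbb Z_+$. It differs from $q$ only at the dents.

▶ **Definition 4.** An *instance* is a graph $H$ with edge weights $w$, whose nodes are divided into *hubs*, *optional* nodes and *mandatory* nodes. Each hub has $T$ Boolean *slack variables*.

A hub $z$ may own one *tail*, which is a path $z,z',z''$ with edges of weight zero. Here $z'$ and $z''$ are mandatory and $z'$ has no other neighbors. All other edges at $z''$ have weight $-\kappa$ and lead to hubs other than $z$. Tails are node-disjoint, and $zz'$ is called the *tail edge* of $z$.

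Let $F\subseteq EH$, and let $s$ be an assignment of the slack variables with $|s|$ ones. The *load* $j(z)$ of a hub $z$ is the number of its slack variables equal to one plus the number of edges of $F$ at $z$, **not counting** its tail edge. The pair $(F,s)$ is *feasible* if

- each optional node meets at most one edge of $F$;
- each mandatory node meets exactly one edge of $F$;
- each hub has positive load or has its tail edge in $F$.

For a parameter $\theta$, let $\operatorname{opt}_H(\theta)$ be the maximum of the *value*
$$w(F)+\sum_{z\text{ a hub}}q(j(z))-\theta|s|$$
over feasible pairs, or $-\infty$ if there are none.

For $\theta\ge0$, a hub that loses one unit of load can be *compensated* at a cost of at most $\theta$. Indeed, we switch on one of its unused slack variables. If all $T$ are in use, then the remaining load is at least $T$, so $q$ has not decreased. Either way the load stays positive.

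We use the Gallai–Edmonds theorem [11] in the following form. One can find in polynomial time a set $A\subseteq VG$ that is covered by every maximum matching and has two properties. Each even component of $G-A$ has a perfect matching. For each odd component $K$ and each node $r$ of $K$, the graph $K-r$ has a perfect matching.

Construct an instance $H_G$ as follows.

- The nodes of $A$ are hubs, and the other nodes of $G$ are optional.
- Edges of $G-A$ get weight $p_1$, and edges between $A$ and $VG-A$ get weight $\sigma$.
- Edges inside $A$ are removed. Instead, each $z\in A$ gets a tail, with $z''$ joined to the former neighbors of $z$ in $A$.
- For each odd component $K$ of $G-A$ with more than one node, a new optional node is joined to all nodes of $K$ by edges of weight $d_2$.

▶ **Theorem 5.** *The maximum profit of a star packing in $G$ equals $\operatorname{opt}_{H_G}(\kappa)+(p_1-\sigma)|A|$.*

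### 2.2 Proof of Theorem 5

Attach $T$ pendant *dummies* to each node of $A$ in $G$. A *configuration* consists of

- a star packing in this graph that covers $A$ and in which every star is centered in $A$ or is a single edge of $G-A$;
- a set of *marked* uncovered nodes, with at most one in each odd component of $G-A$ having more than one node, and none elsewhere.

Its *worth* is the profit, minus $p_1-\sigma$ for each dummy used, plus $d_2$ for each mark.

Configurations correspond to those feasible pairs of $H_G$ in which no hub has both positive load and its tail edge in $F$. A hub of load $j\ge1$ is the center of a star with $j$ leaves, dummies are slack variables, and marks are edges of weight $d_2$ at the new optional nodes. A leaf $z\in A$ of a center $y$ is represented by the edges $zz'$ and $z''y$. Since
$$p_j=q(j)+j\sigma+(p_1-\sigma)\quad(j\ge1),\qquad -\kappa=\sigma-(p_1-\sigma),$$
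the worth equals the value at $\theta=\kappa$ plus $(p_1-\sigma)|A|$.

The other feasible pairs are not needed. If $z$ has positive load and $zz',z''y\in F$, replace these two edges by $z'z''$ and compensate $y$. This gains $\kappa$ and costs at most $\kappa$. It remains to compare packings with configurations.

**From packings to configurations.** We need the inequalities
$$p_t\le p_1+(t-1)\sigma\le\tfrac{t+1}2\,p_1\ \text{ for all }t,\qquad p_t\le\tfrac t2\,p_1+d_2\ \text{ for even }t. \tag{1}$$
The first chain follows from $2\sigma\le p_1$. The last inequality is an equality for $t=2$. By (C1), either $\sigma=d_2$ or $2\sigma=d_2+d_3$. Hence $2\sigma\le d_2+\Delta$, and (C2) gives $3\sigma\le d_2+p_1$. For $t\ge4$ we obtain $p_t\le p_1+3\sigma+(t-4)\sigma\le\frac t2p_1+d_2$.

Let $\mathcal P$ be a packing whose stars have at most $T$ leaves. Call an odd component $K$ of $G-A$ *closed* if it is covered by stars of $\mathcal P$ lying inside it. One of these stars has an even number of leaves, so by (1) their total profit is at most $\frac{|VK|-1}2p_1+d_2$. Replace them by one marked node and a perfect matching of the rest of $K$.

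From every other star centered outside $A$, keep just one edge. If possible, choose an edge ending in $A$ and regard that end as the center. Give each discarded leaf a *credit* of $\sigma$. By (1), the credits make up for the lost profit.

Next, match each uncovered node of $A$ to a dummy. This adds $\sigma$ to the worth, so the credit of that node, if any, can be cancelled.

Consider a component $K$ that is not closed, and let $N$ be the matching formed by the current stars inside $K$. A node of $K$ missed by $N$ is uncovered or is a leaf of a star centered in $A$. If $K$ is odd, then some such node $r$ has no credit. Indeed, $\mathcal P$ either left a node of $K$ uncovered or had a star meeting both $K$ and $A$. In the latter case some node of $K$ is now a leaf of a center in $A$.

Let $M$ be a perfect matching of $K-r$ if $K$ is odd, and of $K$ if $K$ is even. The paths of $M\triangle N$ are $N$-augmenting and pair up all nodes of $K$ missed by $N$, except $r$. Augment along every path with a credited end. This gains $p_1$ and cancels a credit of $\sigma$ at that end. At the other end we lose nothing, or cancel another credit, or substitute a dummy for a leaf. Each of these costs at most $p_1-\sigma$.

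No credits remain, and we have a configuration whose worth is at least the profit of $\mathcal P$.

**From configurations to packings.** Remove dummies from big stars one at a time. Each removal saves $p_1-\sigma$ and loses at most $\Delta\le p_1-\sigma$. Every remaining dummy forms a single-edge star of worth $\sigma$. Delete this star and give a credit of $\sigma$ to its node in $A$. Regard each mark as a credit of $d_2$. We now have a packing in $G$, and we cancel the credits without decreasing the sum of profit and credits.

*Case I: a credited node $v\in A$.* These nodes are treated first. Let $N$ consist of one edge from each star, and let $M$ be a maximum matching of $G$. The path of $M\triangle N$ starting at $v$ ends with an edge of $M$, since otherwise some maximum matching would miss $v$. Write this path as $v=v_0,u_1,v_1,\dots,u_k$.

Let $i$ be the least index such that $u_i$ is uncovered or is a leaf of a big star. It exists because $N$ misses $u_k$. For $1\le l<i$, the node $u_l$ can be regarded as the center of a star with leaf $v_l$; replace this leaf by $v_{l-1}$. Then detach $u_i$ from its star, if any, and add the star $v_{i-1}u_i$.

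We gain $p_1$, cancel the credit $\sigma$ of $v$, and lose at most $\Delta$ at $u_i$, in profit or in credit. By (C2) there is no net loss. All big stars are still centered in $A$.

*Case II: a marked node $v$ that is still uncovered.* Choose a neighbor $u$ of $v$ in its component $K$. Then $u$ has no credit. It is not the center of a big star either, since such a center outside $A$ is created only when its own component is treated.

If $u$ is uncovered, add the star $uv$. If $u$ lies in a single-edge star, attach $v$ to $u$. If $u$ is a leaf of a big star, detach it and add the star $uv$. The gains are $p_1$, $d_2$, and at least $p_1-\Delta\ge\sigma$, respectively. Each is at least $d_2$. ◀

## 3 Tractable Profits

### 3.1 Valuated Delta-Matroids

For a function $f\colon\{0,1\}^E\to\mathbb R\cup\{-\infty\}$, a *maximizer* is required to have finite value. A *slice* of $f$ is obtained by fixing some variables.

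▶ **Definition 6.** The function $f$ is *good* if, whenever $\lambda$ is linear and $f+\lambda$ has exactly two maximizers, they differ in at most two coordinates.

Up to sign, these are the valuated delta-matroids of Cheung, Chin, Liu and Vinzant [4]. The closure properties below are valued analogues of familiar facts about delta-matroids, cf. [3]. We include proofs for completeness.

▶ **Lemma 7.** *Let $f$ be good.*

*(a) If the slices $f(0,\cdot)$ and $f(1,\cdot)$ have unique maximizers, then these differ in at most one coordinate.*

*(b) If $f(x)$ is finite but not maximum, then $f(y)>f(x)$ for some $y$ differing from $x$ in at most two coordinates.*

*(c) Goodness is preserved by adding a linear function, taking a slice, adding a good function of other variables, maximizing over a variable, and contracting two variables, that is, passing to $\max(f(0,0,\cdot),f(1,1,\cdot))$.*

**Proof.** For (a), add the multiple of the first variable that makes the two maxima equal.

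For (b), note that $(x,f(x))$ is a vertex of the convex hull of $\{(y,c):c\le f(y)\}$. Some edge at this vertex leads to a higher vertex. That edge is bounded, so its two ends give exactly the maximizers of some $f+\lambda$.

In (c), the first operation is trivial. A slice is enforced by large linear terms, and the maximizers of a sum in disjoint variables form a product. For the last two operations, absorb $\lambda$ into $f$ and suppose that the new function has exactly two maximizers $x,y$. If both attain its maximum in the same slice of $f$, we are done, since slices are good. Otherwise they are the unique maximizers of the two slices involved. For maximization over a variable, (a) applies.

For contraction, first suppose that $f(0,1,\cdot)$ and $f(1,0,\cdot)$ are identically $-\infty$. Then $f$ itself has exactly two maximizers, and we are done. Otherwise add a small generic linear function, so that one of these two slices has a unique maximizer $x'$ while $x$ and $y$ remain the unique maximizers of their slices. By (a), $x'$ differs from each of $x,y$ in at most one coordinate. ◀

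▶ **Lemma 8.** *Let $h$ be concave on an interval of integers and $-\infty$ outside it. Let $J$ be a finite set of integers, no two of them consecutive. For Boolean vectors $b$ and $u=(u_j)_{j\in J}$, put $f(b,u):=-\infty$ if $|b|\in J$ and $u_{|b|}=0$, and $f(b,u):=h(|b|)$ otherwise. Then $f$ is good.*

We call $u_j$ the *permit* for $j$.

**Proof.** Add a linear function. Let $g(k)$ be $h(k)$ plus the sum of the $k$ largest coefficients of $b$; this function is concave. Let $\lambda_j$ be the coefficient of $u_j$. Put $c_j:=\max(0,-\lambda_j)$ for $j\in J$, and $c_j:=0$ otherwise. Up to an additive constant, the best value with $|b|=k$ is $g(k)-c_k$.

Suppose there are exactly two maximizers, with $|b|=k$ and $|b'|=k'\ge k$. If $k=k'$, they differ in one permit or by an exchange of two variables with equal coefficients.

Let $k<k'$. Each maximizer is unique for its size, so $b\le b'$. No $\lambda_j$ is zero, since otherwise $u_j$ could be flipped in one of them. Hence they differ in
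$$(k'-k)+[c_k>0]+[c_{k'}>0]$$
coordinates. For $k<m<k'$ we have $g(m)\ge\min(g(k),g(k'))$, so $c_m>0$, or there would be a third maximizer. Since $J$ has no consecutive elements, either $k'=k+2$ and $k,k'\notin J$, or $k'=k+1$ and at most one of $k,k'$ is in $J$. In both cases the maximizers differ in at most two coordinates. ◀

Every instance $H$ is described by a good function. To see this, give each node its own variable for each incident edge, and apply Lemma 8 as follows.

- For an optional or mandatory node, take $J=\emptyset$ and $h=0$ on $\{0,1\}$ or $\{1\}$, respectively.
- For a hub, take $h=\hat q$ and let $J$ consist of $0$ and the dents. This is allowed by (C1), because $1$ is not a dent. The vector $b$ comprises the slack variables and all incident edges other than the tail edge. The permit for $0$ is the variable of the tail edge, or is fixed to zero if there is no tail.

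Sum these functions, add the edge weights, and charge $\hat q(j)-q(j)>0$ for each permit of a dent $j$. Then contract the two variables of each edge. The result is a good function $f_H(s,u)$ of the slack variables and the dent permits, and
$$\operatorname{opt}_H(\theta)=\max_{s,u}\bigl(f_H(s,u)-\theta|s|\bigr).$$

For a function $f(s)$ that is not identically $-\infty$, call $\max_s(f(s)-\theta|s|)$ its *profile*. This is a continuous piecewise linear function of $\theta$. Away from breakpoints, its slope is $-|s|$ for every maximizer $s$.

▶ **Lemma 9.** *(a) The breakpoints of the profile of an integer-valued good function are multiples of $\frac12$.*

*(b) If the slices $f(0,\cdot)$ and $f(1,\cdot)$ of a good function both have profiles, then the difference of these profiles is $1$-Lipschitz.*

**Proof.** (a) At a breakpoint $\theta$, take a maximizer $s$ with the largest $|s|$. At $\theta+\varepsilon$ it is no longer optimal, so Lemma 7(b) gives a better vector $s'$ within distance two. For small $\varepsilon$, the vector $s'$ is also a maximizer at $\theta$. Thus $|s|-|s'|\in\{1,2\}$, and $\theta(|s|-|s'|)$ is an integer.

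(b) Away from breakpoints, a small generic linear perturbation selects one maximizer in each slice. By Lemma 7(a), the slopes differ by at most one. ◀

### 3.2 Instances Without Tails

We rely on the following result [5, 6], see also [10, Sec. 6] and [13]. Consider a graph with integer edge weights and, for each node $v$, a set $B(v)$ of degrees in which successive elements differ by at most two. Then one can find in polynomial time a maximum-weight edge set with degree in $B(v)$ at every $v$, or decide that none exists. This is the *weighted general factor* problem.

▶ **Lemma 10.** *Let $H$ have no tails, and let $\theta$ and the edge weights come from a fixed finite set of rationals. Then $\operatorname{opt}_H(\theta)$ can be computed in polynomial time.*

**Proof.** The function $\Psi(u):=\max_s(f_H(s,u)-\theta|s|)$ is good. We first show how to evaluate it.

Represent each slack variable by a pendant optional node with an edge of weight $-\theta$. For a hub $z$ that now has degree $m$, add mandatory nodes $x_1,\dots,x_m$ and a node $z^*$. Add edges $zx_i$ of weight zero and edges $x_iz^*$ of weight $\hat q(i)-\hat q(i-1)$. Put $B(z):=\{m\}$, and let $B(z^*)$ consist of the numbers $1,\dots,m$ except the dents that $u$ does not permit at $z$.

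If $z$ uses $j$ of its old edges, then $z^*$ has degree $j$. By concavity, the best choice of edges at $z^*$ has weight $\hat q(j)$. So $\Psi(u)$ is the optimum of a weighted general factor problem minus the charges for $u$.

Start with all permits on; if $\Psi=-\infty$ there, then $H$ is infeasible. Otherwise keep improving $u$ by changing at most two coordinates. By Lemma 7(b) we stop at a maximum. The values have bounded denominators and polynomial magnitude, so the number of steps is polynomial. ◀

### 3.3 Eliminating a Tail

Let a hub $z$ of $H$ own a tail. We define four instances with one tail fewer, and denote their optima, as functions of $\theta$, as follows.

- $\varphi_{\rm off}$: delete $z'$ and $z''$.
- $\varphi_{\rm on}$: delete $z'$.
- $\varphi_{\rm del}$: delete $z$ and $z'$.
- $\varphi_{\rm add}$: delete the edge $z'z''$, and make $zz'$ an ordinary edge, counted in the load of $z$.

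In the last three instances $z''$ must take an edge to a hub. Put $\psi:=\max(\varphi_{\rm on},\varphi_{\rm del})$. This is the best value in $H$ among pairs that use the tail edge of $z$.

Let $H^\delta$ be obtained from $H$ by making $zz'$ an ordinary edge of weight $-\delta$. Then
$$\operatorname{opt}_H=\max(\varphi_{\rm off},\psi),\qquad \operatorname{opt}_{H^\delta}=\max(\varphi_{\rm off},\varphi_{\rm add}-\delta). \tag{2}$$
For $\theta\ge0$ we also have
$$\varphi_{\rm del}\le\varphi_{\rm add}\le\varphi_{\rm on}+\theta,\qquad \varphi_{\rm on}\le\varphi_{\rm off}-\kappa+\theta. \tag{3}$$
The first inequality holds because $q(0)=q(1)$. For the second, remove $zz'$ and compensate $z$. For the third, remove the edge chosen at $z''$ and compensate its hub.

By (3), $\psi(0)\le\varphi_{\rm off}(0)$, so at $\theta=0$ tails can simply be deleted. The next lemma lets us move from any $\theta_0\in[0,\kappa]$ halfway to $\kappa$.

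▶ **Lemma 11.** *Let $0\le\theta_0\le\kappa$ and $\theta_1:=(\theta_0+\kappa)/2$. Put*
$$\delta:=\min\bigl(\kappa,\ \varphi_{\rm add}(\theta_0)-\varphi_{\rm del}(\theta_0)\bigr),$$
*with $\delta:=\kappa$ if $\varphi_{\rm del}=-\infty$. Then $0\le\delta\le\kappa$ and $\operatorname{opt}_{H^\delta}(\theta_1)=\operatorname{opt}_H(\theta_1)$.*

**Proof.** The bounds on $\delta$ follow from (3). If $\varphi_{\rm on}=-\infty$, then both optima equal $\varphi_{\rm off}$. Otherwise $\varphi_{\rm on}$, $\varphi_{\rm add}$ and $\psi$ are finite.

Build the good function of the instance with $z'$ deleted, making two changes at $z$. Add a variable $\alpha$ that counts towards the load, and leave the permit $\beta$ for load zero as a free variable. Maximizing over the dent permits gives a good function $f(s,\alpha,\beta)$.

Its slices with $(\alpha,\beta)=(0,0)$ and $(0,1)$ have profiles $\varphi_{\rm on}$ and $\psi$. The slices $(1,0)$ and $(1,1)$ coincide and have profile $\varphi_{\rm add}$. By Lemma 9(b), both $\psi-\varphi_{\rm on}$ and $\varphi_{\rm add}-\varphi_{\rm on}$ are $1$-Lipschitz.

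We claim that *$\varphi_{\rm add}-\psi$ is constant on every interval on which $\psi>\varphi_{\rm on}$.* Take $\theta$ in such an interval, away from breakpoints. Add to $f$ the term $-\theta|s|$ and a small generic linear function of $s$, which selects one maximizer in each slice. Let $m_{\alpha\beta}$ be the new maxima of the slices. Then $m_{00}<m_{01}$ and $m_{10}=m_{11}$. Choose $m$ with $m_{00}<m<m_{01}$, and subtract
$$(m_{10}-m)\alpha+(m_{01}-m)\beta .$$
Now the slices $(1,0)$ and $(0,1)$ have maximum $m$, and the other two have smaller maxima. So there are exactly two maximizers. They already differ in $\alpha$ and $\beta$, hence they have the same $s$. Thus $\varphi_{\rm add}$ and $\psi$ have the same slope at $\theta$, which proves the claim.

If $\psi(\theta_0)>\varphi_{\rm on}(\theta_0)$, then $\psi(\theta_0)=\varphi_{\rm del}(\theta_0)$, and (3) gives $\varphi_{\rm add}(\theta_0)-\psi(\theta_0)\le\theta_0\le\kappa$. Therefore in this situation
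$$\delta=\varphi_{\rm add}(\theta_0)-\psi(\theta_0). \tag{4}$$

**Case I:** $\psi>\varphi_{\rm on}$ throughout $[\theta_0,\theta_1]$. By (4) and the claim, $\varphi_{\rm add}(\theta_1)-\delta=\psi(\theta_1)$. The two optima in (2) coincide.

**Case II:** there is a least $\theta^*\in[\theta_0,\theta_1]$ with $\psi(\theta^*)=\varphi_{\rm on}(\theta^*)$. Then
$$\varphi_{\rm add}(\theta^*)-\delta\le\varphi_{\rm on}(\theta^*).$$
For $\theta^*>\theta_0$ this follows from (4), the claim and continuity. For $\theta^*=\theta_0$ it holds because both terms in the definition of $\delta$ are at least $\varphi_{\rm add}(\theta_0)-\varphi_{\rm on}(\theta_0)$.

By the Lipschitz bounds and (3), both $\psi(\theta_1)$ and $\varphi_{\rm add}(\theta_1)-\delta$ are at most
$$\varphi_{\rm on}(\theta_1)+(\theta_1-\theta_0)\le\varphi_{\rm off}(\theta_1)-\kappa+2\theta_1-\theta_0=\varphi_{\rm off}(\theta_1).$$
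So both optima in (2) equal $\varphi_{\rm off}(\theta_1)$. ◀

### 3.4 Proof of Theorem 2(i)

Scale $p$ so that $p$ and $\hat p$ are integer-valued; then $\sigma$ and $\kappa$ are integers. Put $\theta_i:=\kappa(1-2^{-i})$. We compute $\operatorname{opt}_H(\theta_i)$, for any instance $H$, by recursion on $i$.

For $i=0$, delete the nodes $z',z''$ of all tails and apply Lemma 10.

For $i\ge1$, process the tails one at a time. For the current tail, find $\varphi_{\rm add}(\theta_{i-1})$ and $\varphi_{\rm del}(\theta_{i-1})$ by two recursive calls, and replace the current instance $H$ by $H^\delta$. By Lemma 11, the optimum at $\theta_i$ does not change. When no tails remain, apply Lemma 10.

Let $k\ge0$ be the least integer with $2^k\ge2\kappa$. Then $\theta_k\ge\kappa-\frac12$, so $\operatorname{opt}_{H_G}$ is linear on $[\theta_k,\kappa]$ by Lemma 9(a). Hence
$$\operatorname{opt}_{H_G}(\kappa)=2\operatorname{opt}_{H_G}(\theta_{k+1})-\operatorname{opt}_{H_G}(\theta_k),$$
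and Theorem 5 yields the maximum profit.

The recursion has depth $k+1$, each call makes at most $2n$ further calls, and instances never grow. Every $\delta$ is a multiple of $2^{-(k+1)}$ in $[0,\kappa]$, so Lemma 10 always applies. For fixed $p$, the total time is $n^{O(\log(\kappa+2))}$.

To find the packing itself, scan the edges of $G$ and delete each one whose removal preserves the optimum. The remaining edges form an optimal packing. ◀

## 4 Hard Profits

### 4.1 Gadgets and Prices

We reduce from 3-dimensional matching with $\nu$ elements in each coordinate and a bounded number of triples on each element. Petrank [12] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching of size $(1-\varepsilon_0)\nu$. The same holds for $r$-tuples with any fixed $r\ge3$: repeat the last coordinate in fresh copies.

Given such an instance, create a node for each element. For each tuple $(e_0,\dots,e_{r-1})$, add a copy of a fixed *gadget*, joined to each $e_i$ by one edge in a fixed way. The resulting graph $G$ has bounded degree. In our constructions a gadget together with its elements is a tree, and $G$ maps homomorphically to this tree, so $G$ is bipartite.

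Each node gets a non-negative *price* that depends only on its position in the gadget or on its coordinate. Elements have positive prices. The price of a star is the sum over its nodes, and a star is *tight* if its profit equals its price. A node is *clean* in a packing if it lies in a tight star, or is uncovered and has price zero. A gadget is clean if all its nodes are.

▶ **Lemma 12.** *The conclusion of Theorem 2(ii) holds if the construction has the following properties.*

- **(G1)** *No star has profit larger than its price.*
- **(G2)** *A gadget has a packing in which all its nodes are clean, and so does a gadget together with its $r$ elements.*
- **(G3)** *If a gadget is clean in a packing of $G$, then either none of its $r$ edges to elements is used, or all are used and its elements have degree one in the packing.*

**Proof.** Let $Y=\Theta(\nu)$ be the total price. By (G2), a perfect matching gives a packing of profit $Y$.

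By (G1), every non-tight star and every uncovered node of positive price lowers the profit below $Y$ by at least a fixed constant. So a packing of profit $Y-x$ has $O(x)$ unclean nodes and $O(x)$ unclean gadgets. A clean element is covered. Hence all but $O(x)$ elements belong to clean gadgets of the second kind in (G3). The tuples of these gadgets are disjoint and form a matching of size $\nu-O(x)$. In a negative instance, this forces $x=\Omega(Y)$. ◀

### 4.2 Proof of Theorem 2(ii)

If (C1) or (C2) fails, one of the three cases below applies. All pendant nodes have price zero. A single edge containing a node named $g$ or $h$ is regarded as centered at that node.

**Case I:** $2\sigma>p_1$.

Put $\rho:=\max_t p_t/(t+1)$. A size attaining $\sigma$ shows that $\rho>p_1/2$. So the least $t$ attaining $\rho$ satisfies $t\ge2$ and $p_{t-1}<t\rho$. Let $r:=t+1$.

The gadget consists of adjacent nodes $g,a$ and $t-1$ pendant nodes at $g$. Join $g$ to $e_0$, and $a$ to $e_1,\dots,e_t$. Choose $0<\eta<\min(\rho,\,t\rho-p_{t-1})$ and set the following prices.

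| node | $e_0,\ a$ | $g$ | $e_1,\dots,e_t$ |
|---|---|---|---|
| price | $\rho+\eta$ | $t\rho-\eta$ | $\rho-\eta/t$ |

Consider a star centered at $g$ that contains zero, one or two of the nodes $e_0,a$. Its profit is at most $p_{t-1}$, $(t+1)\rho$ or $(t+2)\rho$, respectively. Its price is $t\rho-\eta$, $(t+1)\rho$ or $(t+2)\rho+\eta$. So it can be tight only if it contains exactly one of them.

Any other star has no pendant nodes. Its nodes of price at most $\rho$ are elements of coordinates $1,\dots,t$. There are at most $t$ of these, and if there is one, the star also contains a copy of $a$. Hence its average price is at least $\rho$, with equality only for the star with center $a$ and leaves $e_1,\dots,e_t$. That star is tight. This proves (G1).

For (G2), let $g$ take its pendant nodes and $a$. Alternatively, let $g$ take its pendant nodes and $e_0$, and let $a$ take $e_1,\dots,e_t$.

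In a clean gadget, $g$ takes exactly one of $a,e_0$. If it takes $a$, no edge to an element is used. If it takes $e_0$, then $a$ must take all of $e_1,\dots,e_t$. This proves (G3).

In the remaining cases $2\sigma\le p_1$. Also $\sigma>0$, since constant profits satisfy (C1) and (C2). We repeatedly use
$$p_k\le p_1+(k-1)\sigma\le kp_1. \tag{5}$$

**Case II:** $2\sigma\le p_1$ and (C1) fails.

We adapt the standard hardness gadget for general factors, cf. [5]. Take non-dents $i<j$ such that $r:=j-i\ge3$ and all sizes between them are dents. Then $\hat p$ is linear on $[i,j]$ with some slope $\mu>0$.

The gadget is a node $g$ of price $p_i$ with $i$ pendant nodes. Join $g$ to its $r$ elements, each of price $\mu$.

A star centered at $g$ with $k$ elements has profit at most $p_{i+k}\le p_i+k\mu$, and the last inequality is strict for $0<k<r$. A star centered at an element with $k\ge2$ leaves has price above $kp_1\ge p_k$. This gives (G1) and (G3). For (G2), let $g$ take its pendant nodes and either none or all of its elements.

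**Case III:** $2\sigma\le p_1$ and (C2) fails.

Let $t$ be the least index with $d_t>p_1-\sigma$. Since $d_2\le\sigma\le p_1-\sigma$, we have $t\ge3$ and $d_{t-1}\le p_1-\sigma$. Choose $\ell\ge2$ with $p_\ell=p_1+(\ell-1)\sigma$, and let $r:=\ell+1$. Choose $\lambda$ and $\mu$ so that
$$p_1-\sigma<\lambda<\min(d_t,p_1),\qquad \mu=(p_\ell-\lambda)/\ell .$$
Then $0<\mu<\sigma<\lambda$. For $1\le k\le\ell$,
$$\lambda+k\mu=p_\ell-(\ell-k)\mu\ \ge\ p_1+(k-1)\sigma, \tag{6}$$
with equality only for $k=\ell$.

The gadget is a path $g,c,h,a$ with $t-2$ pendant nodes at each of $g$ and $h$. Join $g$ to $e_0$, and $a$ to $e_1,\dots,e_\ell$. Set the following prices.

| node | $e_0,\ a$ | $g,\ h$ | $c$ | $e_1,\dots,e_\ell$ |
|---|---|---|---|---|
| price | $\lambda$ | $p_{t-2}$ | $d_{t-1}+d_t-\lambda$ | $\mu$ |

We check the stars according to their centers.

- *Center $g$ or $h$.* Each of its two non-pendant neighbors has price above $d_{t-1}$, and their prices sum to $d_{t-1}+d_t$. A star containing $k$ of them has profit at most $p_{t-2+k}$. This bound equals its price for $k\in\{0,2\}$ and is smaller for $k=1$.
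- *Center $e_0$ or $c$, with $k\ge2$ leaves.* The price exceeds $kp_1\ge p_k$.
- *Center $a$, with $k$ elements as its only leaves.* By (5) and (6), the price is at least $p_k$, with equality exactly when $k=\ell$.
- *Center $a$, with $h$ and $k\ge1$ elements as leaves.* The price is at least $2p_1+(k-1)\sigma>p_1+k\sigma\ge p_{k+1}$.
- *Center $e_i$ for $i\ge1$, with $k\ge2$ leaves.* The price is $(\lambda+\mu)+(k-1)\lambda>p_1+(k-1)\sigma\ge p_k$.

This proves (G1).

For (G2), both $g$ and $h$ take their pendant nodes. In addition, either $h$ takes $c$ and $a$, or $g$ takes $e_0$ and $c$ while $a$ takes $e_1,\dots,e_\ell$.

Finally, consider a clean gadget. The node $c$ has positive price, so it lies in a tight star, which is centered at $h$ or $g$. If the center is $h$, the star also contains $a$. The tight star at $g$ then misses $c$, and hence $e_0$, so no edge to an element is used. If the center is $g$, the star also contains $e_0$. The tight star at $h$ then misses $a$, so $a$ must take all of $e_1,\dots,e_\ell$. This proves (G3), and Lemma 12 completes the proof. ◀
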